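# Linear Convergence in Fixed Dimension with the Memory of a Single Cube

Claude

*Autonomous unpublished manuscript*

Nesterov's halving method ends with a small cube. Naming this cube takes about $n\log_2(1/\epsilon)$ bits for a Lipschitz function of $n$ variables, and half as many for a smooth one. We ask how much more memory is needed to converge linearly. For convex functions on $\mathbb R^n$ with a minimizer in the unit cube, we show that $\mathrm{poly}(n)$ additional bits suffice, whatever $\epsilon$ is. More generally, the memory can be brought within an arbitrarily small multiple of $\log_2(1/\epsilon)$, plus a constant, of the logarithm of the inverse volume of the set of $\epsilon$-solutions. Memory is counted between calls to a subgradient oracle that answers repeated queries identically. The number of calls is $C\log(1/\epsilon)$, with $C$ exponential in a polynomial of $n$, so the result concerns fixed dimension and high accuracy.

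## 1 Introduction

The Halving Square Method minimizes a convex function on a square by solving one-dimensional problems on midlines and discarding half of the domain after each. It was proposed by Nesterov and analysed in [2]. The paper [1] gives an adaptive stop condition, meant to free the work on a midline from the final accuracy $\epsilon$, and extends the method to cubes. The worst-case bound nevertheless remains $O(\log^2(1/\epsilon))$ calls in the plane, and is of order $\log^n(1/\epsilon)$ in dimension $n$ [3].

In return, the localization set is very cheap to store. By Theorems 6.1 and 6.2 of [1], about $\frac1s\log_2(1/\epsilon)$ correct iterations suffice. Here $s=1$ for Lipschitz functions, and $s=2$ for smooth functions with a stationary point in the cube. Each iteration selects one of $2^n$ subcubes, so the last cube has a name of about $\frac ns\log_2(1/\epsilon)$ bits. No method can use fewer bits, up to an additive constant. Our question is the following.

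*Can a method spend a bounded number of calls per halving of the error, while never storing more than the name of the last cube and a constant number of further bits?*

Memory-bounded convex optimization was formalized by Woodworth and Srebro [4]. The closest earlier result is due to Blanchard, Zhang and Jaillet [5]. They obtain $O(n\log\frac1\epsilon)$ calls with $O(n^2\log\frac1\epsilon)$ bits, and $(C\log\frac1\epsilon)^n$ calls with $O(n\log\frac1\epsilon)$ bits. They ask whether the exponent $n$ is necessary. Their bounds, unlike ours, also cover feasibility problems and the workspace used between calls. The lower bounds in [5–8] concern growing dimension.

These works measure memory up to constant factors at best, which allows a method to hold several points at once. Our question leaves no room for even one extra coordinate of full precision.

We answer it affirmatively, and prove a bound for each individual function. Let $2^{-H_f(\epsilon)}$ be the volume of the set of $\epsilon$-solutions in the unit cube. For every fixed $n$ and $\theta\in(0,\frac12]$, our method makes $O(\log(1/\epsilon))$ calls and stores at most
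$$(1-\theta)H_f(\epsilon)+\theta\,\frac ns\log_2\frac1\epsilon+\mathrm{poly}(n/\theta)$$
bits (Theorem 6.1). In the worst case this exceeds the length of the answer by a constant independent of $\epsilon$.

The method recomputes the shape of a sublevel set from the oracle instead of storing it. The difficulty is that it must travel to another point and back without room for both points. We overwrite one point by the other starting from the least significant digits, using successively larger sublevel sets as guides. Before each trip, tests from coarse to fine levels certify that the way back exists.

Several tools are borrowed. The symmetrized sublevel sets are Macbeath regions, and Lemma 3.1 is a version of their overlap property [9]. We also use the shallow-cut ellipsoid method [10], triangular rounding as in [11], and the recovery of a point from its residues and a nearby point [12]. Recomputing digits on demand is standard in space-bounded computation.

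## 2 Method Description

Let $Q=[0,1]^n$. Logarithms are binary, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is its unit ball.

For $s\in\{1,2\}$, let $\mathcal F_s$ be the class of convex $f:\mathbb R^n\to\mathbb R$ that attain their minimum $f^*$ in $Q$ and for which $(f-f^*)^{1/s}$ is 1-Lipschitz. Among convex functions with a minimizer in $Q$, the class $\mathcal F_2$ contains all those with 2-Lipschitz gradient, since they satisfy $|\nabla f|^2\le4(f-f^*)$. Minimization over $Q$ of any 1-Lipschitz convex $f$ on $\mathbb R^n$ is also covered, because $\frac12(f+\mathrm{dist}(\cdot,Q))\in\mathcal F_1$. Put
$$H_f(\epsilon)=-\log\mathrm{vol}\{x\in Q: f(x)\le f^*+\epsilon\}.$$

The oracle is an arbitrary fixed map that assigns a subgradient of $f$ to each point of $\mathbb R^n$. As in [4, 5], the state of a method is a binary string. The string alone determines the next query or the output. The next string is an arbitrary function of the current string and the oracle's answer. The *memory* of a run is the greatest length of its strings. There is no free clock.

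We work with
$$f_0=f-f^*+\mathrm{dist}(\cdot,Q)^s,\qquad K_t=\{f_0\le t\}.$$
One call gives a subgradient of $f_0$. The function $f_0^{1/s}$ is 2-Lipschitz. Hence $K_t$ contains a ball of radius $t^{1/s}/2$, and it lies within distance $t^{1/s}$ of $Q$.

Let $E_i=\mathrm{span}(e_1,\dots,e_i)$. When $f_0(x)\le t/2$, define a symmetric convex body and its *widths* by
$$S(x,t)=\{v: x\pm v\in K_t\},\qquad w_i(x,t)=\max\{v_i: v\in S(x,t)\cap E_i\}.$$

Put $\beta=1/(8n^{3/2})$, let $\tau$ be the least power of two with $\tau\ge8/\beta$, and let $\Gamma=32n\tau/\beta$. An integer $m\ge16$ will be chosen in Section 6.

The method runs in phases. A phase starts from a point $x$ and two powers of two, $t$ and $R$. Its parameters are
$$D=\log(R^s/t),\qquad b=\lceil\log(1000\,m\Gamma^2)\rceil+\lceil D/m\rceil,\qquad B=2^b. \tag{1}$$
The following conditions hold at the start of every phase.

- **(I1)** $f_0(x)\le t/2$ and $K_t\subset x+\Gamma S(x,t)$.
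- **(I2)** $2\,\mathrm{diam}K_t\le R\le\Gamma\,\mathrm{diam}K_t$. In particular $D\ge0$.
- **(I3)** Each $x_i$ is an integer multiple of a power of two that is at least $B^{-4n-6}w_i(x,t)$.

**Algorithm 1**

```
x ← 0
t ← least power of two ≥ 2n;  R ← least power of two ≥ 8·t^(1/s)
while t > ε do
    o ← a point of R·Zⁿ nearest to x;  the current cube is o + [−R,R]ⁿ
    compute B by (1)
    in coordinates adapted to S(x,t), fit an ellipsoid to K_(t/B)
    obtain x′ from its centre and R′ from its size      (Section 5)
    overwrite x by x′ in place                          (Section 4)
    t ← τt/B;  R ← R′
end while
return the projection of x onto Q
```

Initially $f_0(0)\le n$, $S(0,t)\supset\frac17t^{1/s}\mathbb B$ and $K_t\subset2t^{1/s}\mathbb B$, so (I1)–(I3) hold. The accuracy $\epsilon$ enters only the stopping test.

## 3 Auxiliary Statements

In Sections 3–5 we fix a phase and rescale its cube. Put
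$$F(y)=R^{-s}f_0(o+Ry)+\mathrm{dist}(y,[-1,1]^n)^s.$$
Then $\min F=0$ and $F^{1/s}$ is 3-Lipschitz. The level of the phase becomes $2^{-D}\in[B^{-m},1]$. By (I2), the added penalty changes no sublevel set at or below this level. Until Section 6, the symbols $K_t$, $S$ and $w_i$ refer to $F$.

**Conventions.** From now on, $O(\cdot)$ hides a factor polynomial in $n$ and independent of $m$, $b$ and $f$. We write $X\lesssim Y$ for $X\le B^{O(1)}Y$, and $X\asymp Y$ if also $Y\lesssim X$. We take $m$ larger than all these exponents.

Data of $O(b)$ bits are *short*. For example, $k2^e$ is short if $k,e$ are integers with $|k|\lesssim1$ and $|e|=O(mb)$. *Boundedly many* means at most $2^{O(\log^2m)}$, a number independent of $b$.

A pair $(y,t)$ is *admissible* if $t$ is a power of two, $B^{-m}\le t\lesssim1$, and $F(y)\le t/2$. In that case
$$\tfrac1{11}t^{1/s}\mathbb B\subset S(y,t)\subset(\sqrt n+t^{1/s})\mathbb B,\qquad |y|\le\sqrt n+t^{1/s}. \tag{2}$$
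Let $\|\cdot\|_{y,t}$ be the norm with unit ball $S(y,t)$. It is non-increasing in $t$.

Let $g(p)$ be the subgradient of $F$ at $p$ obtained from the oracle, rounded to $3m$ base-$B$ digits after the point. Then
$$F(z)\ge F(p)+\langle g(p),z-p\rangle-B^{-2m}\qquad(|z|,|p|\lesssim1). \tag{3}$$

**Lemma 3.1.** *Let $(y,t)$ and $(y',t')$ be admissible, and let $r=\|y'-y\|_{y,t}$. Then*
$$\|\cdot\|_{y,t}\le2(1+r+t'/t)\,\|\cdot\|_{y',t'}.$$
*If $t'=t$ and $r\le\frac12$, then $\frac15\|\cdot\|_{y,t}\le\|\cdot\|_{y',t}\le2\|\cdot\|_{y,t}$.*

*Proof.* Let $v\in S(y',t')$ and $\alpha=1/(2(1+r+t'/t))$. We have the convex combination
$$y\pm\alpha v=\alpha(y'\pm v)+\alpha r\Big(y-\frac{y'-y}{r}\Big)+(1-\alpha-\alpha r)y,$$
where the middle term is omitted if $r=0$. Hence $F(y\pm\alpha v)\le\alpha t'+\alpha rt+t/2\le t$. This proves the first claim and gives the factor $\frac15$. For the factor 2, note that $y'+\frac12S(y,t)\subset y+S(y,t)\subset K_t$. □

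A *digit routine* for a rational number returns the sign, or any requested base-$B$ digit, of its numerator or denominator. Fractions need not be reduced.

**Lemma 3.2.** *Suppose that $O(1)$ rationals with $m^{O(1)}$ digits have digit routines. Then so does any number obtained from them by $O(1)$ arithmetic operations, integer parts and comparisons. The new routine uses $O(b\log m)$ additional bits and makes boundedly many calls to the given routines, one at a time.*

*Proof.* It suffices to treat one operation on integers. For a comparison, scan the digits. For a sum, difference or product, run the schoolbook algorithm from the lowest digit, keeping only the indices and the current column sum with its carry. This takes $O(b)$ bits and $m^{O(1)}$ calls.

It remains to compute $\lfloor X/Y\rfloor$ for $X\ge0$, $Y>0$. The leading digits of $Y$ give a number $Z$, described by $O(b)$ bits, with $|1-ZY|\le1/B$. For a suitable $r=O(\log m)$, the number
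$$XZ\prod_{i<r}\big(1+(1-ZY)^{2^i}\big)=\frac XY\big(1-(1-ZY)^{2^r}\big)$$
is within 1 of $X/Y$. It is a terminating base-$B$ fraction with $m^{O(1)}$ digits, computed by additions and multiplications nested to depth $O(\log m)$. Truncate it and correct the result by comparisons. □

## 4 The Problem on a Section

Like the Halving Cube Method, we recurse over sections parallel to $E_j$. At *rank* $j$, the first $j$ coordinates of a point are its *head* and the others are its *tail*. The tail is read-only, has $O(m)$ digits, and is charged to the calling routine.

A *base of rank $j$* is an admissible pair $(y,t)$ in which each head coordinate $y_i$ is a multiple of a power of two $\gtrsim w_i(y,t)$. By (2), its head can be stored in $V_j(y,t)+O(b)$ bits, where
$$V_j(y,t)=\sum_{i\le j}\log\frac1{w_i(y,t)}.$$

A routine started at this base is *cheap* if it makes boundedly many oracle calls and uses at most $V_j(y,t)+O(b\log m)$ bits, **including the head of $y$**. A number with $m^{O(1)}$ digits is *readable* if it has a cheap digit routine that restores $y$ when it ends. By Lemma 3.2, we may calculate with readable numbers, and we may write down short results.

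Write $\|\cdot\|=\|\cdot\|_{y,t}$. A *chart* of rank $j$ consists of powers of two $h_i$ and linear forms $\ell_i(v)=v_i+\sum_{k>i}\ell_{ik}v_k$, for $i\le j$, such that
$$\|h_iu_i\|\le1,\qquad|\ell_i(v)|\le B^{2i}h_i\|v\|\quad(v\in\mathbb R^n). \tag{4}$$
Here $u_1,\dots,u_j$ is the basis of $E_j$ dual to $\ell_1,\dots,\ell_j$. The vector $u_i$ lies in $E_i$ and has $i$-th coordinate 1. Therefore (4) implies
$$h_i\le w_i(y,t)\le B^{2i}h_i. \tag{5}$$

**Lemma 4.1.** *Suppose that a chart is readable at a base $(y,t)$ of rank $j$.*

*(a) Let $q$ be readable and let $\rho\asymp1$ be a power of two. There is a readable point $p=q+\sum_{i\le j}\alpha_ih_iu_i$ with $|\alpha_i|\le\rho$ and $p_i\in\rho h_i\mathbb Z$ for $i\le j$. We call it the $\rho$-rounding of $q$. It satisfies $\|p-q\|\le n\rho$.*

*(b) Suppose that the tail of $z$ and the residues $z_i\bmod r_i$, $i\le j$, are available as read-only data with $O(m)$ digits. If $r_i>2B^{2n}w_i(y,t)\|z-y\|$ for all $i\le j$, then $z$ is readable.*

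*Proof.* (a) For $i=j,\dots,1$, round coordinate $i$ by subtracting a multiple of $u_i$. This does not affect the later coordinates.

(b) By (4) and (5), $|\ell_i(z-y)|<r_i/2$. Once $z_{i+1},\dots,z_n$ are known, this confines $z_i$ to a known open interval of length $r_i$. Its residue then determines it. Apply this for $i=j,\dots,1$. □

A *target* for a base $(y,t)$ is a point $z$ with three properties:

- $\|z-y\|\lesssim1$;
- each head coordinate $z_i$ is a multiple of a power of two $\gtrsim w_i(y,t)$;
- the tail of $z-y$ is short.

An *address* of $z$ consists of the tail of $z-y$ and the residues in Lemma 4.1(b), taken modulo sufficiently large powers of two $r_i\asymp w_i(y,t)$. Addresses are short, and (5) lets us choose the moduli from a chart.

**Theorem 4.2.** *At every base $(y,t)$ of rank $j$, $0\le j\le n$, the following statements hold.*

**(C$_j$)** *A chart is readable.*

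**(M$_j$)** *Given an address of a target $z$, a cheap routine replaces the head of $y$ by the head of $z$.*

**(P$_j$)** *Let $v$ be a readable vector with a short tail and $\|v\|\lesssim1$. Let $\delta\asymp1$ be a power of two with $\delta\le1/B$. There is a readable vector $g$ for which a cheap routine certifies one of the two alternatives*
$$F(z)\ge F(y+v)+\langle g,z-y-v\rangle-\delta t\quad\text{for all }|z|\lesssim1; \tag{6}$$
$$\langle g,v\rangle>0\quad\text{and}\quad\langle g,z-y\rangle\le(1+\delta)\langle g,v\rangle\quad\text{for all }z\in K_t. \tag{7}$$

*Proof.* We proceed in the order C$_0$, M$_0$, P$_0$, C$_1$, M$_1$, and so on. The first two statements are vacuous.

**Step 1: moving in place.** We derive M$_j$ from C$_j$ and M$_{j-1}$.

Let $t_l=B^lt$, and let $L\le m$ be the least nonnegative integer with $t_L\ge1$. Write $S_l=S(y,t_l)$ and $\|\cdot\|_l=\|\cdot\|_{y,t_l}$. Put $y^0=y$, and let $y^{l+1}$ be the $B^{-1}$-rounding of $y^l$ in the chart at $(y^l,t_l)$. For $j=0$ we simply have $y^l=y$.

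We check by induction that $(y^l,t_l)$ is a base and that $\|y^l-y\|_l\le5nl/B$. Given this for some $l<L$, Lemmas 3.1 and 4.1 yield
$$\|y^{l+1}-y\|_l\le5n(l+1)/B\le\tfrac12.$$
So $F(y^{l+1})\le t_l\le t_{l+1}/2$, and the distance bound persists at level $l+1$. Lemma 3.1 also gives, uniformly in $l$,
$$w_i(y^l,t_l)\asymp w_i(y,t_l)\asymp w_i(y,t_{l+1})\asymp w_i(y^{l+1},t_{l+1}). \tag{8}$$
By (5) and (8), the pair $(y^{l+1},t_{l+1})$ is a base. Moreover, $\|z-y^l\|_{y^l,t_l}\le2\|z-y\|+1\lesssim1$ for all $l$.

At *stage $l$* the routine holds the head of $y^l$. It also holds the residues of the head of $z$ modulo powers of two $r_i\asymp w_i(y,t_l)$, large enough for Lemma 4.1(b) at $(y^l,t_l)$. The address supplies stage 0.

The residues occupy
$$V_j(y,t)-V_j(y,t_l)+O(b)$$
bits. A cheap routine at $(y^l,t_l)$, including its head, occupies $V_j(y,t_l)+O(b\log m)$ bits. The sum is within the budget at $(y,t)$.

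To reach stage $l+1$, first change the moduli to $B^kh_i$. Here the $h_i$ come from the chart at $(y^l,t_l)$, and $k=O(1)$ is large and independent of $l$. This deletes or appends $O(b)$ leading bits of the residues. The new bits can be computed because $z$ is readable at $(y^l,t_l)$.

Next, $y^{l+1}$ is readable at $(y^l,t_l)$, and $y^{l+1}_j-y^l_j$ is short. So $y^{l+1}$ is a target at rank $j-1$. Write down its address, apply M$_{j-1}$, and update coordinate $j$. During that call, coordinate $j$ occupies $\log(1/w_j(y,t_l))+O(b)$ bits, so the budget is kept.

At stage $L$, all widths are $\asymp1$ by (2). Since $|z|\lesssim1$, only $O(b)$ bits of the head of $z$ are missing. Read them and erase the head of $y^L$. This proves M$_j$.

We will also run this routine with $z=y$ and pause it at stage $l$. During the pause we can execute any cheap routine at $(y^l,t_l)$ that restores $y^l$, and keep a short result. Finishing the move then restores $y$. Thus
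$$\text{whatever is readable at }(y^l,t_l)\text{ is readable at }(y,t). \tag{9}$$

**Step 2: probing with a guaranteed return.** We derive P$_j$ from C$_j$ and M$_j$.

Put $\sigma=\delta/B$ and $q_l=y+(1+l\sigma)v$, and note that $1+l\sigma\le2$. We treat $l=L,L-1,\dots,0$ in turn, maintaining
$$F\le\Lambda t_l\quad\text{on}\quad q_l+\tfrac\sigma2S_l. \tag{10}$$
Here $\Lambda\asymp1$ is a power of two with $\Lambda\ge2B/\sigma$. Since $t_L\ge1$ and $F^{1/s}$ is Lipschitz, (2) gives $F\le B(1+\|v\|)^2t_L$ on $q_L+S_L$. So we can choose $\Lambda$ to make (10) true for $l=L$.

Assume (10) at level $l$. Let $p$ be the $\rho$-rounding of $q_l$ in the chart at $(y^l,t_l)$, with $\rho\asymp1$ so small that
$$d:=\|p-q_l\|_l\le5n\rho\le\frac{\delta\sigma}{20\Lambda}.$$
By (9), $p$ is readable at $(y,t)$.

By (10), $F\le\Lambda t_l$ on $p+\frac\sigma4S_l$. Hence $(p,2\Lambda t_l)$ is admissible, and its norm is at most $\frac4\sigma\|\cdot\|_l$. Lemma 3.1 gives the opposite bound up to $\lesssim$. Therefore $(p,2\Lambda t_l)$ is a base whose widths are $\asymp$ those of $(y^l,t_l)$. Each of the points $p$ and $y^l$ is a target for the other's base.

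We can now read any digit of $g=g(p)$. Write down both addresses, and pause at stage $l$ as in (9). Move to $p$ by M$_j$, call the oracle, and keep the requested digit. Move back to $y^l$ by M$_j$, and finish the paused move. The oracle is a fixed map, so all the digits obtained in this way belong to the same vector.

Applying (3) on $p+\frac\sigma4S_l$, and using $F\ge0$, gives
$$|\langle g,w\rangle|\le8\Lambda t_l\sigma^{-1}\|w\|_l\qquad(w\in\mathbb R^n).$$
The point $q_l$ is a convex combination of $p$ and a point of $q_l+\frac\sigma2S_l$, with weight at most $2d/\sigma$ on the latter. So $F(q_l)\le F(p)+2\Lambda t_ld/\sigma$. Substituting both bounds into (3) yields
$$F(z)\ge F(q_l)+\langle g,z-q_l\rangle-\delta t_l\qquad(|z|\lesssim1). \tag{11}$$

If $l=0$, this is (6). Otherwise put $a=\langle g,q_l-y\rangle$ and distinguish two cases.

- Suppose $a>t_l/\sigma$. For $z\in K_t$, (11) gives $\langle g,z-y\rangle\le a+2t_l\le(1+2\sigma)(1+l\sigma)\langle g,v\rangle$. This implies (7), and we stop.
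- Suppose $a\le t_l/\sigma$. Then (11) with $z=y$ gives $F(q_l)\le2t_l/\sigma\le\Lambda t_{l-1}$. The set $q_{l-1}+\frac\sigma2S_{l-1}$ lies in the convex hull of $q_l$ and $y+S_l$. So (10) holds at level $l-1$, and we continue.

**Step 3: extending the chart.** We derive C$_{j+1}$ from C$_j$ and P$_j$. A base of rank $j+1$ is also a base of rank $j$, and routines that are cheap at rank $j$ remain cheap at rank $j+1$.

The vector $u=e_{j+1}-\sum_{i\le j}\ell_i(e_{j+1})u_i$ is readable. Take $v\in S(y,t)\cap E_{j+1}$ with $v_{j+1}=w_{j+1}$. Then $v=w_{j+1}u+\sum_{i\le j}\ell_i(v)u_i$, so (4) gives $w_{j+1}\|u\|\lesssim1$. By (2), the number $h=B^{-2m}$ satisfies $\|hu\|\le1$.

Starting from this $h$, apply P$_j$ with $\delta=1/B$ to both vectors $v=\pm Bhu$. Suppose both answers are of type (6) with $\langle g,v\rangle\le t/4$. Taking $z=y$ shows that $F(y\pm Bhu)\le t$. In this case replace $h$ by $Bh$ and repeat. Since $h\le w_{j+1}\lesssim1$ throughout, the loop ends within $3m$ rounds.

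At the end, $\|hu\|\le1$, and one answer is either of type (7), or of type (6) with $\langle g,v\rangle>t/4$. In both cases $\langle g,z-y\rangle\le6\langle g,v\rangle$ on $K_t$. So the readable form $a(w)=\langle g,w\rangle/\langle g,u\rangle$ satisfies $a(u)=1$ and $|a(w)|\le6Bh\|w\|$. Put
$$h_{j+1}=h,\qquad\ell_{j+1}=a-\sum_{i\le j}a(u_i)\ell_i.$$
This form vanishes on $E_j$ and equals 1 at $u$. So it has the required triangular shape, and $u_{j+1}=u$. Finally,
$$|\ell_{j+1}(w)|\le6Bh(1+jB^{2j})\|w\|\le B^{2j+2}h\|w\|,$$
which is (4).

**Step 4: the constants.** We check that the hidden exponents stay polynomial through all $n$ ranks.

Step 3 calls P only with $\|v\|\le B$ and $\delta=1/B$. Step 1 calls M of lower rank only for targets at distance at most 1. Every new base comes from rounding in a chart, and the constants in (4) are fixed. Hence the fineness of its grid, relative to its widths, does not depend on the grid of the previous base. The remaining exponents, those bounding the levels and the grids of return targets, increase only additively from rank to rank.

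At any moment, each rank has $O(1)$ active routines and arithmetic operations. Each adds $O(b\log m)$ bits and makes boundedly many subcalls. Loops over levels and scales are sequential and do not deepen the stack. Every number that we read is obtained by $O(1)$ operations from stored numbers and rounded subgradients with $O(m)$ digits, so Lemma 3.2 applies throughout. □

## 5 Convergence

We keep the letters $x$ and $t$ for the rescaled point and level of the phase. By (I1)–(I3), $(x,t)$ is a base of rank $n$.

**Theorem 5.1.** *A phase can be carried out with $b\,2^{O(\log^2m)}$ calls and $V_n(x,t)+O(b\log m)$ bits, besides the description of its cube. It produces $x'$ and $R'$ that satisfy (I1)–(I3) with $t'=\tau t/B$.*

*Proof.* Take the chart at $(x,t)$. Let $U$ be the readable matrix with columns $h_iu_i$, and put $\Phi(\xi)=F(x+U\xi)$. By (4),
$$B^{-2n}|\xi|_\infty\le\|U\xi\|_{x,t}\le|\xi|_1.$$
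Let $\eta=t/B$ and $G=\{\Phi\le\eta\}$. By (I1), $G\subset B^{2n+1}\mathbb B$. By convexity, $G$ contains a copy of $\{\Phi\le t\}$ scaled by $1/B$, and hence a ball of radius $1/(B\sqrt n)$.

We maintain an ellipsoid $c+A\mathbb B\supset G$ of decreasing volume, starting from $B^{2n+1}\mathbb B$. The inner ball and the volume bound show that all its semi-axes are $\asymp1$ and that $|c|\lesssim1$. We keep $c$ and $A$ short.

*One iteration.* For each of the $2n$ vectors $d=\pm Ae_i/(8n)$, apply P$_n$ to $v=U(c+d)$. Use $\delta\asymp1$ so small that $\delta\le1/B$ and $\delta|A^{-1}(c+d)|\le1/(8n)$. Put $\gamma=U^\top g$. There are two ways to obtain a cut valid on $G$.

- An answer (7) gives $\langle\gamma,\xi-c\rangle\le\langle\gamma,d\rangle+\delta\langle\gamma,c+d\rangle$.
- An answer (6) with $\langle\gamma,d\rangle>\eta$ gives $\langle\gamma,\xi-c\rangle\le\langle\gamma,d\rangle+2\eta\le3\langle\gamma,d\rangle$.

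In either case $\gamma\ne0$, and the right side is at most $\frac3{8n}|A^\top\gamma|$. Write down a short vector whose unit direction $\nu$ is within $1/(8n)$ of that of $A^\top\gamma$. With $\kappa=1/(2n)$, every point $c+A\zeta$ of $G$ satisfies $|\zeta|\le1$ and $\langle\nu,\zeta\rangle\le\kappa$. Hence it satisfies
$$|\zeta|^2+\kappa\,(\langle\nu,\zeta\rangle+1)(\langle\nu,\zeta\rangle-\kappa)\le1.$$
Completing the square shows that this is an ellipsoid whose squared volume, relative to $\mathbb B$, is at most
$$(1+5\kappa^2/4)^n/(1+\kappa)\le e^{-1/(16n)}.$$
Since the semi-axes are $\asymp1$, we can enlarge the new ellipsoid slightly and round its data to short numbers, while still reducing the volume by the factor $e^{-1/(64n)}$. Thus, after $O(b)$ iterations, none of the $2n$ answers gives a cut.

*The last ellipsoid.* Now every answer is of type (6) with $\langle\gamma,d\rangle\le\eta$, so $\Phi(c+d)\le\Phi(c)+2\eta$. By convexity, the same bound holds on $c+\beta A\mathbb B$. A minimizer $\xi^*$ lies in $c+A\mathbb B$, and therefore
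$$(1+\beta)\Phi(c)\le\beta\Phi(\xi^*)+\Phi\big(c-\beta(\xi^*-c)\big)\le\Phi(c)+2\eta.$$
So $\Phi(c)\le2\eta/\beta$, and $\Phi\le4\eta/\beta\le t'/2$ on $c+\beta A\mathbb B$.

Let $W=UA\mathbb B$, and let $x'$ be the $B^{-2}$-rounding of $x+Uc$. Since $A\mathbb B$ contains a ball of radius $1/(B\sqrt n)$, we have $x'\in x+Uc+\frac\beta2W$. Also $K_{t'}\subset x^*+\tau(K_\eta-x^*)$ for a minimizer $x^*$, and $K_\eta\subset x+Uc+W$. Consequently
$$F(x')\le t'/2,\qquad\tfrac\beta2W\subset S(x',t'),\qquad K_{t'}\subset x'+(2\tau+2)W.$$
This gives (I1).

The largest absolute entry $\mu$ of $UA$ is readable, and $\beta\mu\le\mathrm{diam}K_{t'}\le(4\tau+4)n\mu$. Let $R'/R$ be the least power of two that is at least $(8\tau+8)n\mu$. This gives (I2).

For (I3), note that $S(x',t')\subset\frac12(K_t-K_t)\subset\Gamma S(x,t)$. By (5), $x'_i$ is therefore a multiple of
$$B^{-2}h_i\ge B^{-2n-3}w_i(x',t').$$
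It remains to see that the next value $b'$ of $b$ is at least $b/2$. By convexity, $\mathrm{diam}K_{t'}\ge\mathrm{diam}K_t/B$, so $R'\ge R/B^2$ and $D'\ge D-4b$. Then (1) gives $b'\ge b-1-4b/m\ge b/2$.

Finally, $x'$ is a readable target for $(x,t)$. Write down $R'/R$ and an address of $x'$, and apply M$_n$. □

By (I2), each cube contains all minimizers of $f$ in $Q$. If the minimizer is unique and the stopping test is removed, the cubes shrink to it, so the method also converges in the argument.

## 6 Complexity

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $s\in\{1,2\}$ and $\theta,\epsilon\in(0,\frac12]$. For a suitable $m=m(n,\theta)$, every $f\in\mathcal F_s$, and every fixed subgradient oracle, Algorithm 1 returns $\hat x\in Q$ with $f(\hat x)\le f^*+\epsilon$. It makes at most*
$$2^{(n+\log(1/\theta))^C}\log\frac1\epsilon$$
*calls, and its memory between calls is at most*
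$$(1-\theta)H_f(\epsilon)+\theta\,\frac ns\log\frac1\epsilon+(n/\theta)^C$$
*bits.*

*Proof.* We return to the original coordinates. The letter $P$ denotes quantities bounded by a polynomial in $n/\theta$.

Choose $m$ polynomial in $n/\theta$ and larger than all the exponents in Sections 3–5. By (1), we can also take it so large that the term $O(b\log m)$ in Theorem 5.1 is at most $\theta D/4+P$.

*Accuracy.* At the end $f_0(x)\le\epsilon/2$. Put $a=(f(x)-f^*)^{1/s}$ and $d=\mathrm{dist}(x,Q)$. Then
$$f(\hat x)-f^*\le(a+d)^s\le2(a^s+d^s)\le\epsilon.$$

*Calls.* A phase lowers $\log t$ by $b-\log\tau\ge b/2$. In the last phase $t>\epsilon$, so there $b=O(\log m+\log(1/\epsilon))$. Hence the sum of $b$ over all phases is $O(\log m+\log(1/\epsilon))$. Theorem 5.1 gives the stated bound.

*Memory.* Consider a phase with level $t>\epsilon$, and put
$$H=-\log\mathrm{vol}K_t,\qquad N=\frac ns\log\frac1t.$$
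By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. Applying this to $S(x,t)\cap E_i$ for $i=n,\dots,1$ gives $\mathrm{vol}\,S(x,t)\le2^n\prod_iw_i(x,t)$. Together with (I1), this yields
$$\sum_i\log\frac1{w_i(x,t)}\le H+P.$$
Given $R$, the centre $o$ takes $n\log(1/R)+P$ bits. The rescaled value of $V_n$ is $\sum_i\log(R/w_i)$. The integer $D$ is short, and $t$ and $D$ determine $R$. So all data except $t$ fit in a string of length
$$M\le H+\theta D/4+P.$$

The set $K_t$ contains a ball of radius $t^{1/s}/2$, and by (I2) it has diameter at least $R/\Gamma$. It therefore contains a cone of volume at least $2^{-P}R\,t^{(n-1)/s}$. In other words,
$$0\le D/s\le N-H+P. \tag{12}$$
Thus a phase needs a large workspace only when the sublevel set is long, and in that case the current point needs correspondingly fewer digits. From (12),
$$N-M\ge(1-\theta/2)(N-H)-P\ge-P.$$

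It remains to store $t$ without paying $\log\log(1/t)$ bits. Prefix the string with a self-delimiting code of the integer $s(N-M)$. This prefix and the length of the rest determine $t$. The prefix has logarithmic length, so it takes at most $\frac\theta2(N-M)+P$ bits. The total length is at most
$$N-(1-\theta/2)(N-M)+P\le(1-\theta)H+\theta N+P.$$
Finally, $H\le H_f(\epsilon)$ and $N\le\frac ns\log(1/\epsilon)$. The output is determined by the last string of the last phase, which obeys the same bound. □

**Corollary 6.2.** *Every $f\in\mathcal F_s$ can be minimized to accuracy $\epsilon\le\frac12$ with $2^{\mathrm{poly}(n)}\log(1/\epsilon)$ calls to a fixed subgradient oracle and*
$$\frac ns\log_2\frac1\epsilon+\mathrm{poly}(n)$$
*bits of memory between calls.*

*Proof.* Shrinking $Q$ towards a minimizer by the factor $\epsilon^{1/s}/\sqrt n$ gives a cube of $\epsilon$-solutions. So $H_f(\epsilon)\le\frac ns\log\frac1\epsilon+\frac n2\log n$. Take $\theta=\frac12$. □

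The memory can be much smaller than this. Suppose that the minimizers in $Q$ form a set $X$ of dimension $n-k$. With $\lambda=\epsilon^{1/s}/\sqrt n$, the set $(1-\lambda)X+\lambda Q$ consists of $\epsilon$-solutions and has volume at least $c_f\lambda^k$ for some $c_f>0$. Taking $\theta=1/(2n)$, the method converges linearly with at most $\frac{k+1/2}{s}\log\frac1\epsilon+C_f$ bits. It does not need to know $k$.

## 7 Other Methods

Two standard arguments show what any other method must pay. The first is a volume version of the packing argument in [4], and the second is a resisting oracle in the manner of [13].

**Theorem 7.1.** *Consider a deterministic method in the model of Section 2 that finds an $\epsilon$-solution for every function in $\mathcal F_s$, where $\epsilon\le1/16$.*

*(a) Let $f\in\mathcal F_s$ have all its $\epsilon$-solutions in $[0,\frac12]^n$. On some translate of $f$ with the same value of $H_f(\epsilon)$, the method uses at least $H_f(\epsilon)-n-1$ bits. In particular, its worst-case memory is at least $\frac ns\log\frac1\epsilon-2n-1$.*

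*(b) On some function it makes at least $\log_{25}\frac1{8\epsilon}-1$ calls, whatever its memory.*

*Proof.* (a) Consider the functions $f(\cdot-a)$ with $a\in[0,\frac12]^n$. One output is correct for a set of shifts $a$ of volume at most $2^{-H_f(\epsilon)}$. Strings of length at most $M$ give fewer than $2^{M+1}$ outputs, so $2^{M+1-H_f(\epsilon)}\ge2^{-n}$. For the last claim, take $f(x)=|x-(\frac14,\dots,\frac14)|^s$.

(b) We build $f(x)=\varphi(x_1)$. Maintain an interval of length $d$ outside which $\varphi'$ is already defined, with values $-d/2$ and $d/2$ at its ends. Initially the interval is $[0,1]$, and $\varphi'$ is constant on each side of it.

At each query, and at the output, pass to the second or the fourth fifth of the interval, choosing one that avoids $x_1$. Extend $\varphi'$ linearly over the two discarded pieces. At the end, extend it linearly over the last interval. All slopes lie in $[0,2]$ and $|\varphi'|\le\frac12$, so $f\in\mathcal F_1\cap\mathcal F_2$. After $k$ calls the output has error at least $d^2/8$, where $d=5^{-k-1}$. □

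## 8 Conclusion

In fixed dimension, linear convergence needs no more memory than the last cube of the halving method, up to an additive constant. On both classes $\mathcal F_1$ and $\mathcal F_2$, one method attains the optimal number of calls up to a factor depending on $n$, and at the same time the optimal memory up to an additive $\mathrm{poly}(n)$. For an individual function, its memory is governed by the volume of the set of $\epsilon$-solutions.

The factor in the number of calls is very large, and we make no claim about practical performance. The proof also relies on being able to ask the oracle the same question again. We do not know whether the term with $\theta$ in Theorem 6.1 can be removed, that is, whether $H_f(\epsilon)+C(n)$ bits allow linear convergence for every $f$.

## References

[1] Manuscript on the Halving Square Method and the CurGrad strategy. Accompanying repository: github.com/ASEDOS999/Optimization-Halving-The-Square.

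[2] D. Pasechnyuk, F. Stonyakin. One method for minimization a convex Lipschitz-continuous function of 2 variables on a fixed square. arXiv:1812.10300.

[3] E. Gladin, I. Kuruzov, F. Stonyakin, D. Pasechnyuk, M. Alkousa, A. Gasnikov. Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280.

[4] B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT 2019. arXiv:1907.00762.

[5] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.

[6] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[7] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

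[8] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

[9] G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17 (1970).

[10] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[11] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica 6 (1986).

[12] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR 2021.

[13] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
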